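# PHASE TRANSITION WITHOUT SMALL ORDER PARAMETERS IN DIMENSION THREE OR MORE

Claude

*Autonomous unpublished manuscript*

For each $d\ge3$ we construct one nearest neighbor interaction on $\mathbb Z^d$ with finitely many states (72 when $d=3$) and the following property. At every inverse temperature $\beta$ outside a set of finite Lebesgue measure there are several stationary Gibbs measures, and the least number of sites on which two of them have different marginals is asymptotic to $2e^{\beta+1}$. Hence the criterion of Comets for detecting phase transition cannot be restricted to functions of a bounded number of coordinates, even when the state space and the range are fixed.

*Key words and phrases.* Gibbs measures, phase transition, order parameter, large deviations, contours.

## 1. Introduction

When several stationary Gibbs measures share one interaction, some local function $f$ has different means under two of them. We call such an $f$ an *order parameter*. Building on Comets (1994), Comets (1997) made this the basis of a statistical procedure: estimate the large deviation rate function $I_f$ from one sample and look for an interval of zeros. Such an interval exists exactly when $f$ is an order parameter. That paper singles out the choice of $f$ as an important problem, and suggests inspecting the ground states and searching among candidates with the help of the data. We ask how far this search may have to go.

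In the classical cases it is short. For the Ising ferromagnet one spin suffices [Lebowitz and Martin-Löf (1972)]. With finitely many periodic ground states and the Peierls condition, all pure periodic phases at low temperature are perturbations of ground states [Zahradník (1984)], so a fixed finite window suffices as the temperature tends to zero.

More complicated order parameters are known to arise from more complicated interactions. Products of several spins appear in the many-body ferromagnets of Holsztyński and Slawny (1979). Under cryptographic assumptions, Schuster, Kufel, Yao and Huang (2025) construct quantum and classical phases that are computationally hard to recognize, but the range of their Hamiltonians grows with the hardness. The transitions without local order parameter of Wegner (1971) are of a different kind, since they concern singularities of the free energy and not coexistence.

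We show that in dimension $d\ge3$ the state space and the range put no bound on the size of an order parameter. For a single nearest neighbor interaction and every large integer $L$, there is an interval of temperatures on which the stationary phases are not unique, yet all of them have exactly the same law on every set of fewer than $L$ sites, however these sites are placed. An explicit function of $L$ sites separates two of them. To our knowledge, no fixed state space and range were previously known to allow this for arbitrarily large $L$, even for sets of sites of bounded diameter.

The construction combines two mechanisms. First, entropy arranges flat walls at spacing $L$, with $L$ growing as the temperature decreases. Long periods selected by entropy are familiar from the ANNNI model [Fisher and Selke (1980), Dinaburg and Sinai (1985)]. Second, gauge variables in the spirit of Wegner (1971) order the product of the $L$ signs between two walls, while leaving partial products disordered. This product is the analogue of a Wilson line across a junction between two Higgs regions; see Verresen, Borla, Vishwanath, Moroz and Thorngren (2022).

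The main work is to control *all* stationary Gibbs measures. We use a Peierls argument that translates the interiors of contours, a device going back to Dobrushin (1968). We pass from one finite volume measure to all stationary ones at a cost of surface order, as do Biskup and Kotecký (2006). Finally we exchange parts of two independent samples as in van den Berg (1993), with an additional change of signs.

Section 2 defines the model and Section 3 states the result. In Section 4 we sum out the auxiliary variables. Section 5 contains the contour estimate, and Section 6 completes the proof.

## 2. Markov random fields and the model

Let $\mathscr X_0$ be a finite set, let $\mathscr X=\mathscr X_0^{\mathbb Z^d}$, and let $(\theta_ix)_j=x_{i+j}$. A local function $\phi$ on $\mathscr X$ defines, for each finite $\Lambda$, a kernel $\Pi_\Lambda$. Given the configuration off $\Lambda$, it gives $x_\Lambda$ a probability proportional to $\exp\sum_i\phi(\theta_ix)$, the sum running over the terms that involve $\Lambda$. We write $\mathscr G(\phi)$ for the set of probability measures with these conditional laws, and $\mathscr G_s(\phi)$ for its stationary elements.

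We use three standard facts [Georgii (1988), Chapters 5 and 7]. The set $\mathscr G_s$ is nonempty. Mixtures of elements of $\mathscr G$ belong to $\mathscr G$. The conditional laws of an element of $\mathscr G$ given a tail measurable variable belong almost surely to $\mathscr G$.

By *phase transition* we mean that $\mathscr G_s(\phi)$ has more than one element. In that case
$$N(\phi)=\min\{|W|;\ \text{two elements of }\mathscr G_s(\phi)\text{ have different marginals on }W\}$$
is finite. It is the least number of coordinates of an order parameter.

**THE MODEL.** Let $d\ge3$. We call $e_1,\dots,e_{d-1}$ horizontal, $e_d$ vertical, and $i_d$ the *height* of the site $i$. The spin at $i$ is $x_i=(c_i,\tau_i,\eta_i,\hat\eta_i)$, where
$$c_i\in\{0,1,2\},\qquad \tau_i\in\{\pm1\},\qquad \eta_i,\hat\eta_i\in\{\pm1\}^{d-1},$$
and where $\eta_i=(1,\dots,1)$ if $c_i=0$. Thus $|\mathscr X_0|=2^d+4^d$. A site with $c_i=0$ is a *wall*, and we put $w_i=\mathbf 1\{c_i=0\}$. For $1\le a<d$ let
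$$\xi_i^a=\eta_i^a\hat\eta_i^a\tau_i\tau_{i+e_a},\qquad \hat\xi_i^a=\hat\eta_i^a\eta^a_{i+e_d}.\tag{2.1}$$
With $M=40d\,5^d$, the interaction is
$$\phi=-w_0-M\Big[\mathbf 1\{c_0=2,\,c_{e_d}=1\}+\sum_{a<d}\big(|w_0-w_{e_a}|+\mathbf 1\{\xi_0^a=-1\}+\mathbf 1\{\hat\xi_0^a=-1\}\big)\Big].\tag{2.2}$$
Each term involves one site or two nearest neighbors, and no configuration is forbidden.

The *flip at height $k$* changes the sign of $\tau_i$ at all sites of height $k$. It leaves every $\phi\circ\theta_i$ unchanged. Therefore any product of flips, finite or infinite, maps $\mathscr G(\beta\phi)$ to itself.

## 3. The size of an order parameter

For integers $L\ge1$ put $\beta_L=\ln(L/2)-L\ln(1+1/L)$. This sequence is increasing, and $\beta_L-\beta_{L-1}\sim1/L$. For large $L$ let
$$T_L=[\beta_{L-1}+L^{-2},\ \beta_L-L^{-2}].$$
These intervals cover $[0,\infty)$ up to a set of finite Lebesgue measure, and $L\sim2e^{\beta+1}$ for $\beta\in T_L$ as $L\to\infty$. The following theorem is proved in Section 6.

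**THEOREM 3.1.** *Let $d\ge3$ and let $\phi$ be given by (2.2). There is $L_0=L_0(d)$ such that the following holds for all $L\ge L_0$ and $\beta\in T_L$.*

(i) *If $W\subset\mathbb Z^d$ is a finite or infinite set whose heights include no $L$ consecutive integers, then all elements of $\mathscr G_s(\beta\phi)$ have the same marginal on $W$.*

(ii) *For $g_L=w_0\prod_{k=0}^{L-1}\tau_{ke_d}$, there are $P^+,P^-\in\mathscr G_s(\beta\phi)$ with $\pm\int g_L\,dP^\pm\ge1/(2L)$.*

*In particular, phase transition occurs and $N(\beta\phi)=L$.*

We now translate this into the terms of Comets (1997). For a local function $f$, $P\in\mathscr G$ and $\Lambda_n=[-n,n]^d$, let
$$I_f(y)=-\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1{|\Lambda_n|}\ln P\Big\{\Big||\Lambda_n|^{-1}\sum_{i\in\Lambda_n}f\circ\theta_i-y\Big|\le\epsilon\Big\}.$$
By formula (3.2) of that paper, the zeros of $I_f$ form the interval $\{\int f\,dQ;\ Q\in\mathscr G_s\}$. By its Theorem 3.1, for each $t>0$ the frequencies of window averages give a strongly consistent estimator of $\min\{I_f(y)/t,1\}$, for $y$ off the boundary of the domain of $I_f$. The windows have side asymptotic to $((d/t)\ln n)^{1/d}$. The description of the zeros gives the next statement at once.

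**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, let $f$ be a finite sum of functions, each depending on fewer than $L$ coordinates. Then $I_f$ has exactly one zero, whereas $I_{g_L}$ vanishes on $[-1/(2L),1/(2L)]$.*

Thus no finite list of test functions, and not even the class of all correlations of bounded order, makes the criterion complete for the one-parameter family $\beta\phi$.

A window of side less than $L$ has the same law in every stationary phase. For fixed $t$, the windows above reach side $L$ only when $n$ is doubly exponential in $\beta$. The ground states give no hint of the order parameter, because configurations of zero energy have no walls and $g_L$ vanishes on them. Finally, (i) applies to $W=\{i;\ i_d\notin L\mathbb Z\}$. Discarding one horizontal hyperplane in every $L$ therefore makes all stationary phases identical in law.

## 4. Rods and their weights

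From now on $\beta\in T_L$, and $L$ exceeds a constant depending only on $d$. We put
$$\zeta=e^{-M\beta},\qquad \varepsilon=L^{-12d\,5^d},\qquad \delta=1/(4L^4).$$
Since $e^{-\beta}\le6/L$, we have $\zeta\le\varepsilon^3$. The letter $K$ denotes constants that may depend on $d$ and $\beta$.

The conditional probability of a wall at a given site is bounded below. Hence, under any Gibbs measure, every vertical half-line almost surely contains a wall. The lattice is then partitioned into *rods*. A rod consists of a wall, called its *foot*, and the sites above it up to but excluding the next wall. For a finite set $R$ we call $\tau_R=\prod_{i\in R}\tau_i$ its *sign*.

Since $\eta^a=1$ at walls, (2.1) gives, for each rod $R$ and each $a<d$,
$$\prod_{i\in R}\xi_i^a\hat\xi_i^a=\tau_R\,\tau_{R+e_a}.\tag{4.1}$$
Conversely, given $c$ and $\tau$, any signs $\xi,\hat\xi$ satisfying (4.1) come from unique $\eta,\hat\eta$. On a rod $R$ these are computed from the foot upward, using only $\xi_i$, $\hat\xi_i$ and the products $\tau_i\tau_{i+e_a}$ for $i\in R$.

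Fix $(w,\tau)$ and sum over the other variables of a rod of length $\ell$. There are $\binom{\ell}{2k+1}$ words in $\{1,2\}^{\ell-1}$ with exactly $k$ occurrences of $21$. So the variables $c_i$ contribute
$$\alpha_\ell=\sum_k\binom{\ell}{2k+1}\zeta^k.$$
By (4.1), the direction $a$ contributes $\lambda_\ell(\tau_R\tau_{R+e_a})$, where
$$\lambda_\ell(1)=\sum_{k\text{ even}}\binom{2\ell}k\zeta^k,\qquad \lambda_\ell(-1)=\sum_{k\text{ odd}}\binom{2\ell}k\zeta^k.$$
Define
$$\kappa_\ell(s)=\frac{\lambda_\ell(s)}{\lambda_\ell(1)},\qquad z(\ell)=\tfrac12e^{-\beta}\alpha_\ell\,\lambda_\ell(1)^{d-1},\qquad q(\ell)=z(\ell)\,z(L)^{-\ell/L}.$$
The total weight of the rod, including the cost of its foot, is $2z(\ell)\prod_a\kappa_\ell(\tau_R\tau_{R+e_a})$.

**LEMMA 4.1.** *We have $\kappa_\ell(1)=1$ and $\kappa_\ell(-1)\le\min\{1,2\ell\zeta\}$. Moreover, $q(L)=1$ and $q(\ell)\le e^{-\delta\ell}$ for all $\ell\ne L$.*

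**PROOF.** The bounds on $\kappa$ follow from $\lambda_\ell(1)-\lambda_\ell(-1)=(1-\zeta)^{2\ell}$ and $\binom{2\ell}k\le2\ell\binom{2\ell}{k-1}$.

Let $h(\ell)=(\ln(\ell/2)-\beta)/\ell$. Since $\ell\le\alpha_\ell\le\ell(1+\sqrt\zeta)^\ell$ and $1\le\lambda_\ell(1)\le(1+\zeta)^{2\ell}$,
$$0\le\ell^{-1}\ln z(\ell)-h(\ell)\le2\sqrt\zeta\le\delta.$$
Also
$$h(\ell)-h(\ell+1)=\frac{\beta_\ell-\beta}{\ell(\ell+1)}.$$
For $\beta\in T_L$, this shows that $h$ increases up to $L$ and then decreases, and that $h(L)-h(\ell)\ge2\delta$ for $\ell\ne L$. The bound on $q$ follows. □

For a finite set $U$, consider configurations $\omega=(w,\tau)$ on $U$ that have a wall at the bottom of each maximal vertical segment of $U$. Their rods are defined as if the site above each segment were a wall. Put $\mathcal W_U=\rho_UF_U$, where
$$\rho_U=\prod_R2^{1-|R|},$$
$$F_U=\prod_R\Big[q(|R|)\prod_{a<d:\,R+e_a\subset U}\kappa_{|R|}(\tau_R\tau_{R+e_a})\Big]\ \prod_{a<d}\ \prod_{i:\,i,\,i+e_a\in U}\zeta^{|w_i-w_{i+e_a}|}.$$
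Every factor of $F_U$ is at most 1. So if $U$ is partitioned into sets $U_k$ that are unions of rods of $\omega$, then
$$\rho_U=\prod_k\rho_{U_k},\qquad F_U\le\prod_kF_{U_k}.\tag{4.2}$$

For a rectangular box $\Lambda$, let $\nu_\Lambda$ be the probability measure with weights $\exp(\beta\sum_{i\in\Lambda}\phi\circ\theta_i)$ and the following boundary conventions. The bottom sites of $\Lambda$ and the sites just above $\Lambda$ are walls. When $a<d$ and $i+e_a\notin\Lambda$, the pair $(w_{i+e_a},\tau_{i+e_a})$ is read as $(w_i,\tau_i)$.

By the computation above, the law of $(w,\tau)$ under $\nu_\Lambda$ is $\mathcal W_\Lambda/Z_\Lambda$, where $Z_\Lambda=\sum_\omega\mathcal W_\Lambda(\omega)$. Indeed, the two sets of weights differ by the constant factor $(2z(L)^{1/L})^{|\Lambda|}$.

Let $\Lambda^\circ$ be the set of sites of $\Lambda$ with no neighbor outside $\Lambda$. The conditional law of $\nu_\Lambda$ in $\Lambda^\circ$ is $\Pi_{\Lambda^\circ}$, and a change of boundary condition affects only a number of terms of surface order. Therefore, for $P\in\mathscr G(\beta\phi)$ and every event $E$ depending on the spins in $\Lambda^\circ$,
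$$P(E)\le e^{K|\Lambda\setminus\Lambda^\circ|}\,\nu_\Lambda(E).\tag{4.3}$$

## 5. Estimates based on contours

Let $m=L^3$ and $\mu=m^{d-1}$, so that $\delta\mu\ge L^2/4$. For $b\in\mathbb Z^d$ define the *block*
$$D_b=\prod_{a<d}[mb_a,mb_a+m)\times[Lb_d,Lb_d+L).$$
It consists of $\mu$ vertical *columns* of $L$ sites. We identify $b$ with $D_b$, and a set of blocks with its union. A *layer* is the set of blocks with a given $b_d$.

Distances between blocks are taken in the supremum norm of the indices. "Adjacent" and "connected" refer to nearest neighbors, while "$*$-connected" allows all steps of distance 1.

A block $b$ is *defective* for $x$ if at least one of the following holds:

(D1) $w_i\ne w_{i+e_a}$ for some $i\in D_b$ and $a<d$;

(D2) some site of $D_b$ does not lie in a rod of length $L$;

(D3) $\tau_R\ne\tau_{R+e_a}$ for some $a<d$ and some rod $R$ of length $L$ with foot in $D_b$.

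Otherwise $b$ is *sound*. This depends only on the blocks within distance 1 of $b$.

A sound block has an *offset* $j\in\{0,\dots,L-1\}$ such that the columns of $D_b+je_d$ are rods. These rods have a common sign $s(b)$. Adjacent sound blocks have the same offset, and horizontally adjacent ones also have the same sign.

We work with two configurations $x,x'$. A block is *bad* if it is within distance 2 of a block that is defective for $x$ or for $x'$. The $*$-connected components of the set of bad blocks are the *contours*.

**THEOREM 5.1.** *Let $d\ge3$, let $L$ be large and let $\beta\in T_L$. For all $P,P'\in\mathscr G_s(\beta\phi)$, every block $b$ and every integer $r\ge0$,*
$$P\otimes P'\{b\text{ lies in a contour of diameter at least }r\}\le L^{-3(r+1)}.$$

The proof needs one geometric lemma and one summation lemma. For the first, let $k\ge2$ and $\mathcal B\subset\mathbb Z^k$, and again call the $*$-connected components of $\mathcal B$ contours. The *filling* $\bar\gamma$ of a finite contour $\gamma$ is the complement of the infinite connected component of $\gamma^c$. It is $*$-connected and lies in the smallest rectangle containing $\gamma$.

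**LEMMA 5.1.** (a) *If a contour $\gamma'\ne\gamma$ is within distance 1 of $\bar\gamma$, then $\gamma'\subset\bar\gamma$. Two fillings within distance 1 of each other are nested.*

(b) *Let $\varphi:\mathbb Z^k\to\mathbb Z$ be constant on each connected component of $\mathcal B^c$, and let $\gamma$ be a finite contour. There is a function $\varphi_\gamma$, vanishing off $\bar\gamma$, whose increments equal those of $\varphi$ on edges touching $\gamma$ and vanish on all other edges.*

(c) *Suppose that all contours are finite and that each point lies in finitely many fillings. Call the complement of the union of the fillings the* sea. *Then the sea is infinite and lies in a single connected component of $\mathcal B^c$. The connected components of its complement are finite.*

**PROOF.** (a) Let $A^+$ denote the set of points within distance 1 of $A$. It is connected when $A$ is $*$-connected. The set $(\gamma')^+$ avoids $\gamma$ and meets $\bar\gamma$, so it lies in a finite component of $\gamma^c$. Thus $\gamma'\subset\bar\gamma$, and then $\bar\gamma'\subset\bar\gamma$.

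If instead $\bar\gamma'$ is within distance 1 of $\bar\gamma$ but $\gamma'$ is not, then $(\bar\gamma)^+$ avoids $\gamma'$ and meets $\bar\gamma'$. In that case $\bar\gamma\subset\bar\gamma'$.

(b) A unit square that meets $\gamma$ meets no other contour, so the prescribed increments equal those of $\varphi$ on all four of its edges. On any other unit square they all vanish. They therefore sum to zero around every unit square, and so they are the increments of a function. This function is constant off $\bar\gamma$, and we subtract the constant.

(c) By (a), every filling lies in a maximal one, and distinct maximal fillings are at distance at least 2. So the complement of the sea has finite components, and the sea is infinite.

Let $\varphi$ be the indicator of a component of $\mathcal B^c$. The function $\varphi-\sum_\gamma\varphi_\gamma$ is well defined, has zero increments, and equals $\varphi$ on the sea. Hence $\varphi$ is constant on the sea. □

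**LEMMA 5.2.** *For $H\ge1$ and $Q=[0,m)^{d-1}\times[0,H)$,*
$$\sum_\omega\rho_Q(\omega)F_Q(\omega)^{1/2}\le\mu\,8^{H/L}.$$

**PROOF.** Choose a spanning tree of the $\mu$ columns of $Q$, rooted at $(m-1,\dots,m-1)$, in which the parent of a column $u$ has the form $u+e_a$. Discard the factors $\kappa$ and $\zeta$ that do not correspond to edges of the tree.

Fix $w$ and sum over $\tau$ column by column, starting from the leaves. Whatever the signs in its parent, a column other than the root gives
$$\prod_R\big(1+\kappa_{|R|}(-1)^{1/2}\big)\le e^{2H\sqrt\zeta}.$$
The root gives a factor 2 for each of its walls.

Let $v$ be a column in which $\prod_Rq(|R|)$ is largest. Let $k$ be the number of pairs of sites along tree edges at which $w$ differs. The root has at most $k$ more walls than $v$. So the sum over $\tau$ is at most
$$e^{2H\mu\sqrt\zeta}\,(2\sqrt\zeta)^k\prod_{R\subset v}2q(|R|)^{\mu/2}.$$
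There are $\mu$ choices of $v$. Given $w$ on $v$, the sum of $(2\sqrt\zeta)^k$ over the other columns is at most $(1+2\sqrt\zeta)^{H\mu}$. By Lemma 4.1,
$$\sum_{\ell\ge1}2q(\ell)^{\mu/2}4^{-\ell/L}\le\frac12+2\sum_{\ell\ge1}e^{-\ell L^2/8}\le1.$$
Induction on $H$ then bounds the sum of $\prod_{R\subset v}2q(|R|)^{\mu/2}$ over $w$ on $v$ by $4^{H/L}$. The total is at most $\mu\,4^{H/L}e^{4H\mu\sqrt\zeta}$, and $4L\mu\sqrt\zeta\le\ln2$. □

**PROOF OF THEOREM 5.1.** Let $n>r+8$, and let $\Lambda$ consist of the blocks in $\{0,\dots,n-1\}^d$. In this proof we also declare bad every block outside $\{4,\dots,n-5\}^d$. The enlarged bad set depends only on the spins in $\Lambda^\circ$.

Call its contours *large* if they have diameter at least $r$, and *small* otherwise. Let $\mathcal C$ be the set of blocks of $\Lambda$ lying in large contours. We fix a possible value $C$, with $|C|$ blocks, and estimate $\nu_\Lambda\otimes\nu_\Lambda\{\mathcal C=C\}$.

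*Step 1: labels.* Call the connected components $V$ of $\Lambda\setminus C$ *holes*. Let $\partial V$ be the set of blocks of $V$ adjacent to $C$. Suppose that $\mathcal C=C$. By Lemma 5.1(a), no block of $\partial V$ lies in the filling of a small contour, since that filling would contain a large one. In particular the blocks of $\partial V$ are not bad.

Let $\varphi$ be the offset in $x$ on blocks that are not bad, and 0 on bad blocks. Then $\varphi-\sum_{\gamma\text{ small}}\varphi_\gamma$ is constant on $V$ and equals $\varphi$ on $\partial V$. Thus the blocks of $\partial V$ have a common offset $j(V)$.

The *labels* of $x$ are the offsets $j(V)$ and the signs $s(b)$, $b\in\partial V$, for all holes $V$. Each hole has a block immediately below a block of $C$, so there are at most $|C|$ holes. Hence there are at most $(2^{2d}L)^{|C|}$ choices of labels. The same holds for $x'$. We now fix the labels of both configurations.

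*Step 2: the holes.* The sets of sites $\tilde V=V+j(V)e_d$ are disjoint, and each is a union of rods of $x$. Put $\tilde C=\Lambda\setminus\bigcup_V\tilde V$. By (4.2),
$$\mathcal W_\Lambda\le\mathcal W_{\tilde C}\prod_V\mathcal W_{\tilde V}.\tag{5.1}$$
Let $Z_V(s)$ be the sum of $\mathcal W_V$ over the configurations in which, for every $b\in\partial V$, the columns of $b$ are rods of sign $s(b)$. By translation, the sum of $\mathcal W_{\tilde V}$ over the configurations compatible with the labels is at most $Z_V(s)$.

Next we use the expansion argument of Griffiths (1967). Each factor $\kappa$ has the form $A+B\tau_R\tau_{R+e_a}$ with $A,B\ge0$. The constraint on a boundary rod is the factor $(1+s(b)\tau_R)/2$. Expanding and summing over $\tau$ at fixed $w$ shows that $Z_V(s)$ is a polynomial in the $s(b)$ with nonnegative coefficients. Hence $Z_V(s)\le Z_V(+)$.

Now restrict the sum defining $Z_\Lambda$ to configurations in which all columns of the blocks of $C$ and of every $\partial V$ are rods of sign $+1$. All factors linking $C$ to the holes then equal 1. A column of $C$ has $2^{L-1}$ configurations, each of weight $2^{1-L}$, so $C$ contributes 1. Therefore
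$$\prod_VZ_V(s)\le\prod_VZ_V(+)\le Z_\Lambda.\tag{5.2}$$

*Step 3: the defects.* Every block of $C\cap\{4,\dots,n-5\}^d$ is within distance 2 of a block $b$ that is defective for $x$ or $x'$. There are at least $5^{-d}(|C|-8dn^{d-1})$ such blocks $b$. All blocks within distance 2 of $b$ belong to $C$. Those within distance 1 are therefore contained in $\tilde C$, and also in its analogue $\tilde C'$ for $x'$.

Suppose that $b$ is defective for $x$. We assign to it a part of the product $F_{\tilde C}$ that is at most $\varepsilon$, in such a way that no part is used twice.

* If (D1) holds at one of $b$, $b+e_d$, $b-e_d$, there is a factor $\zeta$. It is shared by at most three blocks $b$, and $\zeta^{1/3}\le\varepsilon$.
* Otherwise $w$ depends only on the height in these three blocks. If (D2) holds, then at least $\mu$ sites of $D_b$ lie in rods of length different from $L$. By Lemma 4.1 they account for a factor at most $e^{-\delta\mu}\le\varepsilon$.
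* In the remaining case (D3) holds, and gives a factor $\kappa_L(-1)\le2L\zeta\le\varepsilon$.

The same applies to $x'$. Consequently, on $\{\mathcal C=C\}$,
$$\big(F_{\tilde C}(\omega)F_{\tilde C'}(\omega')\big)^{1/2}\le e^{Kn^{d-1}}L^{-6d|C|}.\tag{5.3}$$

*Step 4: summation.* The set $\tilde C$ is a disjoint union of translates of boxes as in Lemma 5.2, one for each maximal vertical run of blocks of $C$. Each is a union of rods. There are at most $|C|$ of them, and their heights add up to $L|C|$. By (4.2) and Lemma 5.2,
$$\sum_\omega\rho_{\tilde C}F_{\tilde C}^{1/2}\le(8\mu)^{|C|}.$$
Write $\mathcal W_{\tilde C}=(\rho_{\tilde C}F_{\tilde C}^{1/2})F_{\tilde C}^{1/2}$, use (5.1)–(5.3) for both configurations, and sum over the labels. Since $\mu=L^{3d-3}$, we obtain
$$\nu_\Lambda\otimes\nu_\Lambda\{\mathcal C=C\}\le e^{Kn^{d-1}}\big[(2^{2d+3}L\mu)^2L^{-6d}\big]^{|C|}=e^{Kn^{d-1}}\big(2^{4d+6}L^{-4}\big)^{|C|}.$$

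Each $*$-connected component of $C$ has more than $r$ blocks. The number of $*$-connected sets of $k$ blocks containing a given block is at most $A_d^k$, where $A_d$ depends only on $d$. Thus, for $L$ large,
$$\int e^{|\mathcal C|}\,d(\nu_\Lambda\otimes\nu_\Lambda)\le\exp\Big\{Kn^{d-1}+n^d\sum_{k>r}\big(eA_d2^{4d+6}L^{-4}\big)^k\Big\}\le\exp\{Kn^{d-1}+n^dL^{-3(r+1)}\}.$$
By (4.3) the same bound holds under $P\otimes P'$, with a larger $K$. Jensen's inequality gives
$$\int|\mathcal C|\,d(P\otimes P')\le Kn^{d-1}+n^dL^{-3(r+1)}.$$
The set $\mathcal C$ contains every block of $\Lambda$ that lies in an original contour of diameter at least $r$. Use stationarity, divide by $n^d$ and let $n\to\infty$. □

## 6. Exchanging two samples

We first define the position of the walls and the signs between them.

Say that a site has *type* $j\in\mathbb Z/L\mathbb Z$ if it lies in a rod of length $L$ whose foot has height $j$ modulo $L$. Put $J(x)=j$ if $j$ is the only type whose sites contain an infinite connected set. For $k\equiv J(x)$ modulo $L$, put $S_k(x)=s$ if $s$ is the only sign for which
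$$\{u\in\mathbb Z^{d-1};\ \tau_{\{u\}\times[k,k+L)}=s\}$$
contains an infinite connected set. These variables, and the events that they are defined, are tail measurable. They satisfy $J(\theta_ix)=J(x)-i_d$ and $S_k(\theta_ix)=S_{k+i_d}(x)$.

**LEMMA 6.1.** *Let $P,P'\in\mathscr G_s(\beta\phi)$. The following statements hold $P\otimes P'$-almost surely.*

(a) *The hypotheses of Lemma 5.1(c) hold for the set of bad blocks in $\mathbb Z^d$, and for its restriction to each layer.*

(b) *$J(x)$ is defined, and so is $S_k(x)$ for every $k\equiv J(x)$.*

(c) *The blocks of the sea have offset $J(x)$ in $x$. For $k\equiv J(x)$, the blocks in the sea of the layer containing height $k$ have offset $J(x)$ and sign $S_k(x)$.*

*Statements (b) and (c) also hold for $x'$. Moreover, $J$ is uniformly distributed, and a given block lies in the sea of its layer with probability at least $1-L^{-2}$.*

**PROOF.** All contours are finite by Theorem 5.1. Consider a contour of diameter $r$, in $\mathbb Z^d$ or in a layer, whose filling contains $b$. It has a block within distance $r$ of $b$, and this block lies in a $d$-dimensional contour of diameter at least $r$. In either setting, the expected number of fillings containing $b$ is therefore at most
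$$\sum_{r\ge0}(2r+1)^dL^{-3(r+1)}\le L^{-2}.$$
This proves (a) and the last assertion.

By Lemma 5.1(c), the sea lies in an infinite connected set of sound blocks. These have a common offset $j$, and all their sites have type $j$. Sites of other types lie off the sea, so they form finite components. Hence $J(x)=j$.

Likewise, the sea of a layer lies in an infinite connected set of sound blocks of that layer. These have a common offset, which must be $J(x)$, and a common sign. The opposite sign occurs only off this sea, hence only in finite components. This proves (b) and (c). Stationarity and the shift rule for $J$ show that $J$ is uniform. □

**PROOF OF THEOREM 3.1(i).** We may assume that $W$ is finite. Let $f$ be a function of $x_W$, and let $P,P'\in\mathscr G_s(\beta\phi)$. It suffices to prove that
$$\int\big(f(x)-f(x')\big)\,\mathbf 1\{J(x)=J(x')=0\}\,d(P\otimes P')=0.\tag{6.1}$$
Indeed, since $J$ is uniform, (6.1) says that $f\,\mathbf 1\{J=0\}$ has the same mean under $P$ and $P'$. The hypothesis on $W$ is invariant under translation. Applying this to $f\circ\theta_{-je_d}$ gives the same conclusion for $f\,\mathbf 1\{J=j\}$, and we sum over $j$.

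For each $p\in\mathbb Z$ choose a height $k(p)\in[pL,pL+L)$ that does not occur in $W$. Fix a cube of blocks $\Delta$ containing all blocks within distance 1 of those that meet $W$. Let $\Omega$ be the set of pairs $(x,x')$ such that every vertical half-line contains a wall of each configuration, the hypotheses of Lemma 5.1(c) hold in $\mathbb Z^d$, and $J(x)=J(x')=0$. We construct a measure preserving involution of $\Omega$ that exchanges $x_W$ and $x'_W$.

*The region.* Let $V$ be the union of $\Delta$ and of those components of the complement of the sea that meet or are adjacent to $\Delta$. It is finite, and every block outside $V$ adjacent to $V$ lies in the sea.

The blocks within distance 2 of these outer neighbors form the *collar*. They are sound with offset 0 in both configurations. Call an edge between blocks, or between sites, *crossing* if exactly one of its ends is in $V$. Both ends of a crossing edge lie in the collar. In particular $V$ is a union of rods in both configurations.

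*The change of signs.* On the collar put $\sigma(b)=s(b)s'(b)$, where $s$ and $s'$ are the signs in $x$ and $x'$. For horizontally adjacent blocks $b,b'$, let $\psi(b,b')=\sigma(b)=\sigma(b')$ if the edge between them is crossing, and $\psi(b,b')=1$ otherwise.

A horizontal unit square has an even number of crossing edges. If it has any, it lies in the collar and $\sigma$ is constant on it. So the product of $\psi$ around every horizontal unit square is 1. Since layers have dimension $d-1\ge2$, there is a unique function $\chi$ from blocks to $\{\pm1\}$, equal to 1 off a finite set, such that
$$\chi(b)\chi(b')=\psi(b,b')\quad\text{for horizontally adjacent }b,b'.\tag{6.2}$$

*The exchange.* Define a configuration $y$ as follows. Take the variables $c,\tau,\xi,\hat\xi$ from $x'$ on $V$ and from $x$ off $V$; we call the configuration used at a site its *source*. Then, in each block $b$, multiply $\tau$ by $\chi(b)$ at the sites of height $k(b_d)$. Define $y'$ in the same way, with $x$ and $x'$ interchanged.

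We must check (4.1). Each rod $R$ of $y$ is a rod of its source. Fix $a<d$.

* If none of the edges $(i,i+e_a)$, $i\in R$, is crossing, then by (6.2) every product $\tau_i\tau_{i+e_a}$, $i\in R$, is the same as in the source.
* Otherwise $R$ and $R+e_a$ are columns of collar blocks $b,b'$, exactly one of which is in $V$. The new value of $\tau_R\tau_{R+e_a}$ is $\sigma(b)\chi(b)\chi(b')=1$, as in the source.

Thus (4.1) holds and determines $\eta,\hat\eta$. The map $\Psi(x,x')=(y,y')$ is well defined, and it changes finitely many spins.

A rod meeting $W$ lies in $V$, and by the choice of $\Delta$ it falls under the first case for every $a$. Its variables $\eta,\hat\eta$ are therefore those of its source. No sign $\tau_i$ with $i\in W$ has been multiplied by $\chi$. Hence
$$y_W=x'_W,\qquad y'_W=x_W.\tag{6.3}$$

*Invariance.* The variables $w$ of $x$ and $x'$ agree on the collar, and the upper end of a vertical crossing edge is a wall in both. So each $\phi(\theta_iy)$ has the same value as in the source at $i$. It follows that
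$$\phi(\theta_iy)+\phi(\theta_iy')=\phi(\theta_ix)+\phi(\theta_ix')\quad\text{for every }i.\tag{6.4}$$
The same facts and the two cases above show that (D1)–(D3) hold at a block of $y$ exactly when they hold in its source. The set of bad blocks is therefore unchanged, and $\Psi$ maps $\Omega$ to itself. The region $V$, the collar, $\sigma$ and $\chi$ are unchanged as well. Thus $\Psi$ is an involution.

For a finite box $\Lambda$, let $\Omega_\Lambda$ be the set of pairs in $\Omega$ that $\Psi$ changes only inside $\Lambda$. For fixed spins off $\Lambda$, the map $\Psi$ permutes the corresponding pairs of $\Omega_\Lambda$, and by (6.4) it preserves their weights under $\Pi_\Lambda\otimes\Pi_\Lambda$. So $\Psi$ preserves the restriction of $P\otimes P'$ to $\Omega_\Lambda$. Letting $\Lambda\uparrow\mathbb Z^d$, it preserves the restriction to $\Omega$. Now (6.3) and Lemma 6.1 give (6.1). □

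**PROOF OF THEOREM 3.1(ii).** Take any $P\in\mathscr G_s(\beta\phi)$ and apply Lemma 6.1 with $P'=P$. Let $x^+$ be obtained from $x$ by flipping at every height $k\equiv J(x)$ with $S_k(x)=-1$. Let $x^-$ be obtained by flipping at those with $S_k(x)=+1$. Let $P^\pm$ be the law of $x^\pm$.

The two maps commute with the shifts, so $P^\pm$ is stationary. Given the tail variable $(J,(S_k))$, the law of $x$ is a Gibbs measure and each map is a fixed product of flips. Hence $P^\pm\in\mathscr G_s(\beta\phi)$.

If the block $D_0$ lies in the sea of its layer, Lemma 6.1(c) gives $g_L(x^\pm)=\pm\mathbf 1\{J(x)=0\}$. Therefore
$$\pm\int g_L\,dP^\pm\ge L^{-1}-2L^{-2}\ge\frac1{2L}.$$

Finally, $g_L$ depends on $L$ sites, and every set of fewer than $L$ sites satisfies the hypothesis of (i). So $N(\beta\phi)=L$. □

**REMARK 6.1.** The model also has nonstationary Gibbs measures, obtained by conditioning on $J$, and a single variable $w_i$ distinguishes different values of $J$. This breaking of translation invariance does not enlarge the zero set of any $I_f$, which is determined by $\mathscr G_s$. By (6.1), the stationary phases remain indistinguishable on $W$ even after conditioning on the same value of $J$.

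**REMARK 6.2.** The assumption $d\ge3$ is used to define $S_k$ and $\chi$, and our order parameters become large only as $\beta\to\infty$. We do not know whether $N$ can be unbounded, for a fixed state space and range, in dimension 2 or on a bounded set of interactions.
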